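# Mutual and Holevo Information Bounded by Fisher Information: The Optimal Quantum Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Górecki, Lu, Macchiavello and Maccone proved that a parameter confined to an interval of Fisher length $L$ carries at most $\ln(1+L/2)$ nats, whatever the prior. We lower this to $\ln(1+c_*L)$, where $c_*\approx0.3656$ is given by modified Bessel functions. The new bound holds for the mutual information of classical models and for the Holevo information of quantum ones. In the quantum case it is optimal: for every $L$, the largest Holevo information lies between $\ln(c_*L)$ and $\ln(1+c_*L)$. For classical models we place the optimal constant between $0.3285$ and $c_*$. We also give a version for priors of unbounded support, and consequences for estimation and communication.

---

Fisher information (FI) describes how well neighbouring values of a parameter $\phi$ can be told apart. Mutual information (MI) describes how much is learned about $\phi$ over its whole range. For regular models and many repetitions, the first determines the second asymptotically [1,2]. For a single experiment there are the Efroimovich inequality [3] and its extensions [4], which require a smooth or log-concave prior.

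Górecki, Lu, Macchiavello and Maccone [5] removed all such requirements. For any prior on $[a,b]$ they showed that

$$I(X,\Phi)\le\ln\Big(1+\tfrac12L\Big),\qquad L=\int_a^b d\phi\,\sqrt{F(\phi)},\tag{1}$$

and that the Holevo information obeys the same bound in terms of the quantum Fisher information (QFI). Related work covers periodic parameters with smooth priors [6] and single outcomes [7]. To our knowledge, $1/2$ has remained the best constant valid for every prior.

Here we find the optimal constant in the quantum inequality. Classical models are a special case, so this also improves Eq. (1) for every $L>0$. The proof optimizes over the prior and the family of states together. The optimal constant is reached by long chains of equally spaced, equally likely, non-orthogonal pure states.

***The bound and its constant.—*** Let $\Phi$ have prior $p$, and let the outcome $X$ have distribution $p(x|\phi)$, with FI $F(\phi)=\sum_x\dot p(x|\phi)^2/p(x|\phi)$. For a family of states $\rho_\phi$ with QFI $F_Q(\phi)$, put $L_Q=\int_a^b d\phi\sqrt{F_Q(\phi)}$. The Holevo information is $\chi=\int p(d\phi)\,D(\rho_\phi\|\bar\rho)$, where $\bar\rho$ is the average state and $D$ is the relative entropy. Diagonal states give $F_Q=F$ and $\chi=I(X,\Phi)$.

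The only regularity we assume is the standard relation between the QFI and the Bures angle [8],

$$\arccos\big\|\sqrt{\rho_\phi}\sqrt{\rho_{\phi'}}\big\|_1\le\frac12\int_\phi^{\phi'}ds\,\sqrt{F_Q(s)},\qquad\phi<\phi'.\tag{2}$$

It holds, for example, for continuously differentiable families in finite dimension, and for classical models in which each $p(x|\phi)$ is absolutely continuous in $\phi$.

Let $\mathcal I_j(\beta)=\frac1\pi\int_0^\pi e^{\beta\cos k}\cos(jk)\,dk$ be the modified Bessel functions, and define

$$\theta(\beta)=\arccos\frac{\mathcal I_1(\beta)}{\mathcal I_0(\beta)},\qquad\alpha(\beta)=\mathcal I_0(\beta)\,e^{-\beta\cos\theta(\beta)},\qquad c_*=\max_{\beta>0}\frac{\alpha(\beta)}{2\theta(\beta)}.\tag{3}$$

The maximum is attained at the unique root $\beta_*\approx1.02$ of $\beta\theta\sin\theta=1$, and $c_*\approx0.3656$ (see App. E).

**Theorem 1.** *For every prior supported in $[a,b]$,*

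$$I(X,\Phi)\le\ln(1+c_*L),\qquad\chi\le\ln(1+c_*L_Q).\tag{4}$$

As in Eq. (1), the prior may be discrete, continuous or mixed, and neither the parametrization nor the dimension matters. For large $L$ the gain over Eq. (1) tends to $0.313$ nats. The next result shows how much room is left.

**Theorem 2.** *For every $\lambda>0$ there are a smooth family of pure states with $L_Q\le\lambda$ and a prior such that*

$$\chi\ge\ln(c_*\lambda).$$

*There are also a classical model with $L\le\lambda$ and a prior such that $I(X,\Phi)\ge\ln(0.3285\,\lambda)$.*

Thus $c_*$ cannot be lowered in the quantum bound, and that bound is attained to within $1/(c_*\lambda)$ nats. Theorem 2 is proved in App. E.

*Proof of Theorem 1.* It suffices to treat the quantum case with $L_Q<\infty$. By Eq. (2), the family is continuous in trace norm. Round $\phi$ to finer and finer grids. By lower semicontinuity of $D$ and Fatou's lemma, $\chi$ is at most the lower limit of the Holevo informations of the rounded ensembles. We may therefore assume that the prior gives weights $p_i>0$ to points $\phi_1<\dots<\phi_n$.

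Uhlmann's theorem [9] lets us choose purifications one after another so that $\langle\psi_i|\psi_{i+1}\rangle=\|\sqrt{\rho_{\phi_i}}\sqrt{\rho_{\phi_{i+1}}}\|_1$. As in Ref. [5], we use that the partial trace does not increase $\chi$. Hence $\chi$ is at most the von Neumann entropy $S$ of the Gram matrix $\sqrt{p_ip_j}\langle\psi_i|\psi_j\rangle$. This matrix has the same spectrum as its complex conjugate. By concavity, its real part $G_0$ satisfies $\chi\le S(G_0)$.

A *chain* is a finite sequence of real unit vectors $\psi_1,\dots,\psi_n$ with weights $p_i\ge0$, which need not sum to one. Its matrix is $G_{ij}=\sqrt{p_ip_j}\langle\psi_i,\psi_j\rangle$, and its angles are $\theta_i=\arccos\langle\psi_i,\psi_{i+1}\rangle$. Every real positive semidefinite matrix with positive diagonal is the matrix of a chain. Put

$$\mathcal S(G)=\operatorname{Tr}(G-G\ln G),\qquad\ell=\sum_{i=1}^{n-1}\theta_i .$$

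We will show that every chain satisfies

$$\mathcal S(G)\le1+2c_*\ell.\tag{5}$$

For $G=e^{S(G_0)}G_0$ we have $\mathcal S(G)=e^{S(G_0)}$, and $\ell\le L_Q/2$ by Eq. (2). So Eq. (5) proves the theorem.

Fix $\kappa>2c_*$ and let $\mathcal E=\mathcal S-\kappa\ell$. One-point chains have $\max\mathcal E=1$. Among chains with at most $N$ points the maximum of $\mathcal E$ is attained, because $\mathcal S\to-\infty$ as $\operatorname{Tr}G\to\infty$. Take a maximizer with the fewest points, and suppose it has $n\ge2$. It has the following properties.

- All $p_i>0$, since deleting a point of zero weight does not increase $\ell$.
- All $\theta_i>0$, since equal neighbours can be merged.
- All $\theta_i\le\pi/2$, since otherwise changing the signs of $\psi_{i+1},\dots,\psi_n$ reduces $\ell$ and preserves $\mathcal S$.
- $G>0$. Otherwise $G\to G+\epsilon\mathbb 1$ gains order $\epsilon\ln(1/\epsilon)$ in $\mathcal S$ and changes $\ell$ by $O(\epsilon)$.

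The gradient of $\mathcal E$ with respect to $G$ therefore vanishes. Since $\cos\theta_i=G_{i,i+1}/\sqrt{G_{ii}G_{i+1,i+1}}$, this says that $J=\ln G$ is tridiagonal, with

$$t_i:=J_{i,i+1}=\frac{\kappa}{2\sqrt{p_ip_{i+1}}\,\sin\theta_i}>0,\qquad v_i:=J_{ii}=-\frac{\kappa}{2p_i}\big(\cot\theta_{i-1}+\cot\theta_i\big)\le0.\tag{6}$$

Terms with an index out of range are omitted. We call a chain *stationary* if $n\ge2$, $G>0$, all $\theta_i\le\pi/2$, and $\ln G$ has this form. For any chain with $G>0$, separate the first point by writing

$$G=\begin{pmatrix}p_1&\sqrt{p_1}\,\xi^\top\\ \sqrt{p_1}\,\xi&\Gamma\end{pmatrix}.\tag{7}$$

Three lemmas are proved in Apps. A–D.

**Lemma 1.** *There is $n_0=n_0(\kappa)$ such that every stationary chain with more than $n_0$ points has $\mathcal E<0$.*

**Lemma 2.** *A stationary chain that maximizes $\mathcal E$ among chains with the same number of points has $|\xi|^2<1/2$.*

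**Lemma 3.** *If a chain has $n\ge2$, $G>0$ and $|\xi|^2<1/2$, then there is a chain of length $2\ell$ whose matrix $\tilde G$ satisfies $\mathcal S(\tilde G)\ge2\mathcal S(G)-1$.*

By Lemma 1, the maximizers chosen above have at most $n_0$ points, whatever $N$ is. Hence $\mathcal E$ attains a finite maximum $M$ over all chains. If $M>1$, a maximizer with the fewest points is stationary. Lemmas 2 and 3 then produce a chain with $\mathcal E\ge2M-1>M$, which is impossible. So $M=1$, and letting $\kappa\downarrow2c_*$ gives Eq. (5). $\square$

***Unbounded priors and Bayesian cost.—*** Reference [5] handles general priors through an auxiliary weight $f$. Theorem 1 has a weighted form as well.

**Theorem 3.** *Let $p$ be any prior on $\mathbb R$. Let $f\ge0$ be absolutely continuous and vanish at $\pm\infty$, with $\ln f$ integrable under $p$. Then*

$$\chi\le\ln\int_{-\infty}^{\infty}d\phi\,\Big(c_*f\sqrt{F_Q}+\tfrac12|\dot f|\Big)-\int p(d\phi)\ln f(\phi).\tag{8}$$

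*The same bound holds for $I(X,\Phi)$ with $F$ in place of $F_Q$.*

*Proof.* Assume that the right side is finite. Consider pairs $z=(u,C)$, where $u>0$ and $C$ is a connected component of $\{f>u\}$. Let $\mu$ be Lebesgue measure in $u$ combined with counting measure in $C$, and put $L_z=\int_C\sqrt{F_Q}$. The coarea formula and Fubini's theorem give

$$\int d\mu=\frac12\int|\dot f|,\qquad\int L_z\,d\mu=\int f\sqrt{F_Q}.$$

Given $\Phi$, draw $u$ uniformly from $(0,f(\Phi))$ and let $C$ be the component containing $\Phi$. The resulting variable $Z$ has conditional density $1_C(\Phi)/f(\Phi)$ with respect to $\mu$. Call its marginal density $q$. By the chain rule, $\chi$ is at most $I(Z,\Phi)$ plus the average Holevo information conditioned on $Z$. Applying Theorem 1 on each component,

$$\chi\le\mathbb E\ln\frac1{f(\Phi)q(Z)}+\mathbb E\ln(1+c_*L_Z).$$

Jensen's inequality bounds $\mathbb E\ln[(1+c_*L_Z)/q(Z)]$ by $\ln\int(1+c_*L_z)\,d\mu$. $\square$

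If the prior has a suitable density, the choice $f=p$ turns the last term of Eq. (8) into the entropy $H(\Phi)$. The corresponding bound of Ref. [5] has $\frac12\int\sqrt{Fp^2+\dot p^2}$ inside the logarithm. Ours is smaller whenever $\int|\dot p|<(1-2c_*)\int p\sqrt F$, that is, once the data dominate the prior. For weak data the earlier bound can be the smaller one.

The mean square error of any estimator is at least $e^{2H(\Phi)-2I(X,\Phi)}/2\pi e$ [10]. Theorem 1 therefore gives

$$\overline{\Delta^2\tilde\phi}\ge\frac{e^{2H(\Phi)}}{2\pi e\,(1+c_*L)^2}.\tag{9}$$

For large $L$ this exceeds the bound obtained from Eq. (1) by a factor approaching $1.87$.

***Relation to bounds for smooth priors.—*** For many repetitions of a regular model with Jeffreys' prior, $e^{I}\sim L/\sqrt{2\pi e}\approx0.242L$ [1,2]. The Efroimovich inequality reproduces this slope, but it contains the FI of the prior. Theorem 2 shows that the slope fails for general priors, even classically.

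For a periodic parameter with uniform prior and constant FI, Lu *et al.* [6] obtain $I\le\frac12\ln(1+eL^2/8\pi)$. Their derivation passes through the Holevo bound, and one step is supported numerically. In that setting their bound is smaller than ours, with slope $\sqrt{e/8\pi}\approx0.3289$. By Theorem 2, this slope does not extend to the Holevo information with an arbitrary prior.

***Consequences for quantum metrology.—*** Consider a phase $\phi\in[0,2\pi)$ imprinted by $N$ qubit gates with dephasing or erasure noise of parameter $\eta$, in the conventions of Ref. [5]. Every adaptive protocol has $F_Q\le N\eta/(1-\eta)$ [11]. For every prior and every measurement, Theorem 1 gives

$$I(X,\Phi)\le\chi\le\ln\left(1+2\pi c_*\sqrt{\frac{N\eta}{1-\eta}}\right).$$

The coefficient $2\pi c_*\approx2.30$ replaces the coefficient $\pi$ of Ref. [5].

***Consequences for communication.—*** If the states $\rho_\phi$ are used as letters and decoded collectively, the capacity is the supremum of $\chi$ over priors [9]. Let $C(\lambda)$ be the supremum of this capacity over all families with $L_Q\le\lambda$. Theorems 1 and 2 say that

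$$c_*\lambda\le e^{C(\lambda)}\le1+c_*\lambda .$$

Orthogonal letters cost a length $\pi$ each, so they give only the slope $1/\pi\approx0.318$. The optimal slope is reached when neighbouring letters have overlap $\cos\theta(\beta_*)\approx0.45$.

***Conclusions.—*** The constant $1/2$ in the prior-independent bounds of Ref. [5] can be replaced by $c_*\approx0.3656$, and for the Holevo information no smaller constant is possible. We have not determined the optimal constant for classical models. It lies in $[0.3285,c_*]$, so less than $0.11$ nats can still be gained by lowering it.

## Appendix A: Identities for stationary chains

Geometrically, Eq. (6) is the reflection law of a billiard on the sphere bounded by a quadric. The constant $A$ below is the classical Joachimsthal integral of such a billiard, and Eq. (B1) is analogous to the Pell equations of Ref. [12]. The commutator in Eq. (A3) comes from the Lax form of the Toda lattice [13]. Equation (B2) has the form familiar from equilibrium measures in an external field [14]. We derive everything we use.

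For a stationary chain, Eq. (6) gives

$$v_ip_i=-t_{i-1}G_{i-1,i}-t_iG_{i,i+1},\qquad t_i^2\big(p_ip_{i+1}-G_{i,i+1}^2\big)=\kappa^2/4.\tag{A1}$$

Let $V(z)=ze^z$ and $K=V(J)=JG$. The first identity says that $K_{ii}=0$ for all $i$. In particular,

$$\operatorname{Tr}Je^J=0,\qquad\mathcal S(G)=\operatorname{Tr}e^J.\tag{A2}$$

For $1<i<n$, expanding $(JG)_{i,i\pm1}$ and using Eq. (A1) gives

$$t_iK_{i,i+1}=\frac{\kappa^2}{4p_i}+t_{i-1}t_i\Big(G_{i-1,i+1}-\frac{G_{i-1,i}G_{i,i+1}}{p_i}\Big)=t_{i-1}K_{i,i-1}.$$

For $i=1$ the same expansion gives $t_1K_{12}=\kappa^2/4p_1$. Since $K$ is symmetric,

$$t_iK_{i,i+1}=A:=\frac{\kappa^2}{4p_1}\qquad(1\le i<n).$$

Write $K=B+B^\top$ with $B$ strictly upper triangular. The commutator $[B,J]$ is symmetric because $[K,J]=0$. It is upper triangular because $J$ is tridiagonal. It is therefore diagonal, with entries $t_iK_{i,i+1}-t_{i-1}K_{i-1,i}$. Hence

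$$[B,J]=A\,(e_1e_1^\top-e_ne_n^\top).\tag{A3}$$

As all $t_i>0$, the eigenvalues $z_1>\dots>z_n$ of $J$ are simple. Let $a_k$ and $b_k$ be the first and last components of its orthonormal eigenvectors. Put $P(z)=\det(z-J)$ and $T=\prod_it_i$. Cramer's rule gives $[(z-J)^{-1}]_{1n}=T/P(z)$, so $a_kb_k=T/P'(z_k)$, which has sign $(-1)^{k-1}$.

In the eigenbasis of $J$, Eq. (A3) reads

$$(z_j-z_k)B_{kj}=A(a_ka_j-b_kb_j).$$

Taking $j=k$ shows that $b_k=(-1)^{k-1}a_k\ne0$. In the same basis $B_{kk}=V(z_k)/2$, and $Be_1=0$ becomes $\sum_jB_{kj}a_j=0$. Together these give

$$V(z_k)=4A\sum_{j:\ j-k\text{ odd}}\frac{a_j^2}{z_k-z_j}.\tag{A4}$$

Let $\omega=\sum_ka_k^2\delta_{z_k}$. Let $\omega_+$ and $\omega_-$ be twice its restrictions to odd and even $k$, respectively. For any function $h$,

$$\int h\,d\omega_\pm=h(J)_{11}\pm h(J)_{1n}.$$

So $\omega_\pm$ are probability measures, and for $n\ge3$ both have mean $v_1$. Multiplying Eq. (A4) by $a_k^2h(z_k)$ and summing over $k$ yields

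$$\int hV\,d\omega=A\iint\frac{h(x)-h(x')}{x-x'}\,d\omega_+(x)\,d\omega_-(x').\tag{A5}$$

We record two further facts. First, $g(u)=(e^{uJ})_{11}=\int e^{ux}d\omega$ is convex, with $g(0)=1$, $g(1)=p_1$ and $g'(1)=K_{11}=0$. Hence

$$g'\le0\ \text{ and }\ 0<g\le1\ \text{ on }[0,1],\qquad A\ge\kappa^2/4.\tag{A6}$$

Second, let $n\ge3$ and $y=-z_n$. The measure $\omega_\pm$ of parity opposite to $n$ is supported above $z_n$ and has mean $v_1\le0$, so $y>|v_1|$. Equation (A4) for $k=n$ and Jensen's inequality give $ye^{-y}\ge2A/(y-|v_1|)$. That is,

$$2A\le y\,(y-|v_1|)\,e^{-y}.\tag{A7}$$

## Appendix B: Long chains – proof of Lemma 1

Suppose there are stationary chains with $n\to\infty$ and $\mathcal E\ge0$. We show that, along a subsequence, the eigenvalue distributions $\nu_n=\frac1n\sum_k\delta_{z_k}$ converge to an arcsine law. This will give a contradiction.

*Compactness.* Equations (A6) and (A7) give $\kappa^2/2\le2A\le y^2e^{-y}$, so $A$ and $y$ stay bounded. With $Q=\operatorname{diag}((-1)^i)$ we have $J+QJQ=2\operatorname{diag}(v_i)\le0$, so $z_1\le y$. All spectra thus lie in a fixed bounded interval.

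We now attach an index $n$ to the quantities of App. A, and pass to a subsequence along which

$$A_n\to A>0,\qquad\omega_n\to\omega,\qquad\nu_n\to\nu,\qquad\tfrac1n\ln T_n\to\gamma\in[-\infty,\infty).$$

*A quadratic equation.* Let $m_n(z)=\int d\omega_n(x)/(z-x)$. Taking $h(x)=1/(z-x)$ in Eq. (A5) gives

$$Vm_n-W_n=A_n\big(m_n^2-T_n^2/P_n^2\big),$$

where

$$W_n(z)=\int\frac{V(z)-V(x)}{z-x}\,d\omega_n(x)=e^z\Big[1+\int_0^1e^{-rz}g_n'(r)\,dr\Big].$$

In terms of the entire function $\Delta_n=V^2-4A_nW_n$, this is

$$(2A_nm_n-V)^2=\Delta_n+4A_n^2T_n^2/P_n^2.\tag{B1}$$

The moments of $\omega_{n,+}$ and $\omega_{n,-}$ agree up to order $n-2$, because $(J^j)_{1n}=0$ for $j\le n-2$. Their difference therefore tends weakly to zero, and $T_n/P_n\to0$ off the real axis. Define $m$, $g$ and $\Delta$ from $\omega$ and $A$ by the same formulas as above. Then $\Delta_n\to\Delta$ locally uniformly, $g'\le0$ on $[0,1]$, and

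$$(2Am-V)^2=\Delta\qquad\text{outside }\operatorname{supp}\omega.\tag{B2}$$

*The function $\Delta$ has at most four real zeros, counted with multiplicity.* Indeed,

$$e^{-z}\frac{d}{dz}\big(e^{-z}\Delta\big)=z^2+2z+4A\int_0^1r\,e^{-(1+r)z}g'(r)\,dr.$$

Since $g'\le0$, the right side either is a quadratic or has a strictly positive third derivative on $\mathbb R$. So it has at most three real zeros, and Rolle's theorem gives the claim.

*The support of $\omega$ is one interval.* By Eq. (B2), $m$ is locally bounded up to the real axis. Stieltjes inversion then shows that $\omega$ has density $\sqrt{\max(-\Delta,0)}/2\pi A$. Its support $\Sigma$ is the closure of $\{\Delta<0\}$. This is a finite union of nondegenerate compact intervals whose endpoints are zeros of $\Delta$.

Suppose $\Sigma$ has a gap. Then the endpoints account for all four zeros, and these zeros are simple. On the gap, $2Am-V$ is real and tends to zero at both ends. Its derivative is

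$$-2A\int\frac{d\omega(x')}{(x-x')^2}-V'(x).$$

This tends to $-\infty$ at both ends, since the density vanishes there like a square root. So $2Am-V$ is negative near the left end of the gap and positive near the right end. It vanishes in between, which gives $\Delta$ a fifth zero. This is impossible, so $\Sigma=[v-\beta,v+\beta]$ for some $v$ and some $\beta>0$.

*The measure $\nu$ is the arcsine law on $\Sigma$.* Between consecutive eigenvalues, $2A_nm_n-V$ runs from $+\infty$ to $-\infty$. Where it vanishes, Eq. (B1) gives $\Delta_n<0$. A compact interval on which $\Delta>0$ therefore contains at most one eigenvalue for large $n$. Thus $\nu$ is carried by $\Sigma$ and finitely many other points.

Let $\mathcal U(z)=\int\ln|z-x|\,d\nu(x)$. Since $T_n/P_n$ is an entry of the resolvent, $|P_n(z)|\ge T_n|\operatorname{Im}z|$. Hence $\mathcal U\ge\gamma$ off the real axis. By monotone convergence the same holds on the axis.

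If $\Delta(x)<0$, Eq. (B1) gives $|P_n(x)|\le C_xT_n$ for large $n$, with $C_x$ independent of $n$. Moreover, $\frac1n\ln|P_n|\to\mathcal U$ in $L^1(\Sigma)$, because $x'\mapsto\ln|\cdot-x'|$ is a continuous map into $L^1(\Sigma)$. Hence $\mathcal U\le\gamma$ almost everywhere on $\Sigma$.

It follows that $\gamma$ is finite, so $\mathcal U$ is bounded below and $\nu$ has no atoms. Thus $\nu$ is carried by $\Sigma$, and $\mathcal U=\gamma$ almost everywhere on $\Sigma$. Substitute $x=v+\beta\cos k$ with $k\in[0,\pi]$, and use the cosine series

$$\ln|\cos k-\cos k'|=-\ln2-2\sum_{j\ge1}\frac{\cos jk\,\cos jk'}{j}.$$

The constancy of $\mathcal U$ gives $\int\cos(jk)\,d\nu=0$ for all $j\ge1$. So $k$ is uniformly distributed under $\nu$.

*The value of $\mathcal E$.* By Eq. (A2), $\int xe^xd\nu=0$, which means $v=-\beta\cos\theta(\beta)$. Consequently,

$$\mathcal S/n\to e^v\,\mathcal I_0(\beta)=\alpha(\beta),\qquad\nu\big((0,\infty)\big)=\theta(\beta)/\pi.\tag{B3}$$

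It remains to bound $\ell$ from below. Mark points $0=s_1<\dots<s_n=\ell$ with spacings $\theta_i$. Given $w\in\mathbb R^n$, let $\varphi$ be the continuous function with $\varphi(s_i)=w_i/\sqrt{p_i}$ that solves $\varphi''+\varphi=0$ between the marks. Integration by parts and Eq. (6) give

$$w^\top Jw=\frac\kappa2\int_0^\ell\big(\varphi^2-\varphi'^2\big)\,ds.$$

The integral is nonpositive if $\varphi$ is orthogonal to $\cos(j\pi s/\ell)$ for all integers $0\le j<\ell/\pi$. So $J$ has at most $1+\ell/\pi$ positive eigenvalues. By Eq. (B3), $\liminf\ell/n\ge\theta(\beta)$. Therefore

$$\limsup\mathcal E/n\le\alpha(\beta)-\kappa\,\theta(\beta)\le(2c_*-\kappa)\,\theta(\beta)<0,$$

which contradicts $\mathcal E\ge0$. $\square$

## Appendix C: The end of a chain – proof of Lemma 2

*Chains with $n\ge3$.* Let $d(u)=(e^{uJ})_{1n}$, which is nonnegative for $u\ge0$ because $t_i>0$. Write $*$ for convolution on $[0,u]$. Taking $h(x)=e^{ux}$ in Eq. (A5) and using Eq. (A6),

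$$g'(1+u)=A\,(g*g-d*d)(u)\le Au\qquad(0\le u\le1).$$

Hence $g(2)\le p_1+A/2$. Since $g(2)=(G^2)_{11}=p_1^2+p_1|\xi|^2$, we obtain

$$|\xi|^2\le1-p_1+\frac{A}{2p_1}.\tag{C1}$$

Taking $h(x)=x^2$ in Eq. (A5) gives $g'''(1)=2Av_1\le0$. As $g''''\ge0$, the function $g'$ is concave on $[0,1]$. Its end values are $v_1$ and $0$, so integration gives $p_1\ge1-|v_1|/2$.

If $|v_1|\le0.6$, then $p_1\ge0.7$, and Eq. (A7) gives $A\le2e^{-2}<0.271$. By Eq. (C1),

$$|\xi|^2<0.3+0.271/1.4<1/2.$$

If $|v_1|>0.6$, Eq. (A7) gives $2A\le(y-0.3)^2e^{-y}\le4e^{-2.3}$, so $A<0.201$. Since $\kappa>2c_*>0.73$ (App. E), we have $p_1=\kappa^2/4A>0.66$. By Eq. (C1),

$$|\xi|^2<0.34+0.201/1.32<1/2.$$

*Chains with $n=2$.* Here $v_1=v_2$, because $a_k^2=b_k^2$. With $t=t_1$, the condition $K_{11}=0$ gives $v_1=-t\tanh t$. Thus

$$G=e^{-t\tanh t}\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix}.$$

This formula defines a chain for every $t>0$, and along this family

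$$\frac{d\mathcal E}{dt}=\frac{\kappa-2te^{-t\tanh t}}{\cosh t}.$$

At a maximum, $te^{-t\tanh t}$ must have a nonnegative derivative. This forces $t\tanh t\le1$, so $t<1.25$. Using $xe^{-x}\le1/e$,

$$|\xi|^2=\frac{\sinh t}{t}\,(t\tanh t)\,e^{-t\tanh t}\le\frac{\sinh1.25}{1.25\,e}<0.48.\qquad\square$$

## Appendix D: Joining two copies – proof of Lemma 3

We first prove a trace inequality.

**Lemma 4.** *Let $R$ be a real symmetric matrix with $(Re^R)_{11}=0$. Let $\hat R$ be obtained by deleting its first row and column. Then $\operatorname{Tr}e^R-\operatorname{Tr}e^{\hat R}\le1$.*

*Proof of Lemma 4.* Put $h(u)=(e^{uR})_{11}$ and $\tau(u)=\operatorname{Tr}e^{uR}-\operatorname{Tr}e^{u\hat R}$. The Laplace transform of $h$ is $m(z)=\det(z-\hat R)/\det(z-R)$, and that of $\tau$ is $-m'/m$. Hence $uh=h*\tau$.

Differentiating, and using $h(0)=1$ and $h'*1=h-1$, we obtain

$$1-\tau=-uh'+(-h')*(1-\tau).$$

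The function $h$ is convex and $h'(1)=0$, so $-h'\ge0$ on $[0,1]$. On that interval, this Volterra equation for $1-\tau$ has a nonnegative source and a nonnegative bounded kernel. Its Neumann series gives $1-\tau(1)\ge0$. $\square$

*Proof of Lemma 3.* We join two copies of the chain at their first point. To compare the result with a single copy, we let the number of copies be a real parameter $s\in(1,2]$. With $\xi$ and $\Gamma$ as in Eq. (7), define

$$\Lambda(s)=\max_{q,\,O}\big[\mathcal S(E)+(s-1)\mathcal S(O)\big],\qquad E=\begin{pmatrix}q&\sqrt{sq}\,\xi^\top\\ \sqrt{sq}\,\xi&s\Gamma-(s-1)O\end{pmatrix}.$$

The maximum is over $q\ge0$ and real symmetric $O$ with

$$0\le(s-1)O\le s(\Gamma-\xi\xi^\top).$$

These conditions ensure $E\ge0$. Note that $\Gamma-\xi\xi^\top>0$, because $G>0$.

The matrix $(s-1)O/s$ ranges over a fixed compact set, and the objective tends to $-\infty$ as $q\to\infty$. So the maximum exists and $\Lambda$ is continuous. The choice $q=p_1$, $O=0$ shows that

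$$\liminf_{s\downarrow1}\Lambda(s)\ge\mathcal S(G).\tag{D1}$$

*Every maximizer is interior.* For fixed $O$, the matrix $E$ is the Gram matrix of a vector $\sqrt q\,\psi$ and vectors $x_j$ that do not depend on $q$. Here $|\psi|=1$ and $\langle\psi,x_j\rangle=\sqrt s\,\xi_j$. So $E$ has the same nonzero eigenvalues as $\rho=q\,\psi\psi^\top+\sum_jx_jx_j^\top$. For $q>0$, Jensen's inequality on the support of $\rho$ gives

$$\partial_q\mathcal S(E)=-\langle\psi,(\ln\rho)\psi\rangle\ge-\ln\big(q+s|\xi|^2\big).$$

Since $s|\xi|^2<1$, this is positive for small $q$. So a maximizer has $q>0$.

If $E$ or $O$ were singular, moving $O$ a fraction $\epsilon$ of the way towards an interior point would gain order $\epsilon\ln(1/\epsilon)$ and lose at most $O(\epsilon)$. Hence $E>0$ and $O>0$.

*Monotonicity in $s$.* At a maximizer let $R=\ln E$. We have $q\,\partial_qE=\frac12(e_1e_1^\top E+Ee_1e_1^\top)$. Stationarity in $q$ and in $O$ therefore gives

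$$(Re^R)_{11}=0,\qquad\hat R=\ln O.$$

By Lemma 4, $\operatorname{Tr}E-\operatorname{Tr}O\le1$.

Now vary $s$ with $q$ and $O$ fixed. They remain admissible for small changes of $s$, and

$$s\,\partial_sE=E-q\,\partial_qE-(0\oplus O).$$

The stationarity conditions give

$$\begin{aligned}s\,\partial_s\big[\mathcal S(E)+(s-1)\mathcal S(O)\big]&=-\operatorname{Tr}E\ln E+\operatorname{Tr}O\ln O+s\,\mathcal S(O)\\&=\Lambda(s)-\operatorname{Tr}E+\operatorname{Tr}O\\&\ge\Lambda(s)-1.\end{aligned}$$

So the continuous function $(\Lambda(s)-1)/s$ has a nonnegative lower right derivative on $(1,2)$, and is nondecreasing. With Eq. (D1), this gives $\Lambda(2)\ge2\mathcal S(G)-1$.

*The new chain.* From a maximizer at $s=2$, form

$$\tilde G=\begin{pmatrix}q&\sqrt q\,\xi^\top&\sqrt q\,\xi^\top\\ \sqrt q\,\xi&\Gamma&\Gamma-O\\ \sqrt q\,\xi&\Gamma-O&\Gamma\end{pmatrix}.$$

Taking symmetric and antisymmetric combinations of the last two blocks turns $\tilde G$ into $E\oplus O$. Hence $\tilde G>0$ and $\mathcal S(\tilde G)=\Lambda(2)$.

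List the indices of the second block in reverse order, then the first index, then the third block. The angles of this chain are $\theta_{n-1},\dots,\theta_1,\theta_1,\dots,\theta_{n-1}$, so its length is $2\ell$. $\square$

## Appendix E: The constant $c_*$ – proof of Theorem 2

*The maximum in Eq. (3).* The function $\theta(\beta)$ decreases from $\pi/2$ to $0$, so we may use $\theta$ as the variable. From $d\ln\alpha/d\theta=\beta\sin\theta$ we get

$$\frac{d}{d\theta}\ln\frac\alpha\theta=-\frac\beta\theta\Big(\frac1\beta-\theta\sin\theta\Big).$$

The ratio $r=\mathcal I_1/\mathcal I_0$ satisfies $dr/d\beta=1-r^2-r/\beta$. At any zero of the bracket this gives

$$\frac{d}{d\theta}\Big(\frac1\beta-\theta\sin\theta\Big)=\frac{\theta^2-\sin^2\theta}{\sin\theta-\theta\cos\theta}>0.$$

So the bracket has at most one zero, and such a zero is the global maximum of $\alpha/\theta$. It exists, because $\beta\theta\sin\theta$ is approximately $0.992$ at $\beta=1$ and $1.031$ at $\beta=1.1$. Numerically, $\beta_*\approx1.02$, $\theta(\beta_*)\approx1.100$ and $c_*\approx0.3656$.

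The proof of Theorem 1 needs only $2c_*>0.73$. This follows from $\mathcal I_0(1)=1.26606\ldots$ and $\mathcal I_1(1)=0.56515\ldots$, which give $\alpha(1)/\theta(1)=0.7311\ldots$

*Proof of Theorem 2.* Take $\beta=\beta_*$, and write $\theta$ and $\alpha$ for the corresponding values. Let $\sigma(k)=e^{\beta\cos k}/\mathcal I_0(\beta)$. In $L^2([0,2\pi],dk/2\pi)$ consider the unit vectors

$$\psi_j(k)=e^{ijk}\sqrt{\sigma(k)},\qquad j=1,\dots,n,\qquad n=\lfloor\lambda/2\theta\rfloor+1.$$

Neighbours have overlap $\cos\theta$. Join them by great-circle arcs, parametrized so that all derivatives vanish at the joints. This gives a smooth family in an $n$-dimensional space, with $L_Q=2(n-1)\theta\le\lambda$. Give each $\psi_j$ probability $1/n$.

The Gram matrix $G$ of the $\psi_j$ is the Toeplitz matrix with symbol $\sigma$. Its eigenvalues are $\int\sigma|\hat w_l|^2\,dk/2\pi$, where the $\hat w_l$ are the trigonometric polynomials associated with its orthonormal eigenvectors. These satisfy $\int|\hat w_l|^2\,dk/2\pi=1$ and $\sum_l|\hat w_l|^2=n$. Jensen's inequality for $x\ln x$ gives

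$$\frac1n\operatorname{Tr}G\ln G\le\int\sigma\ln\sigma\,\frac{dk}{2\pi}=-\ln\alpha.$$

Hence $\chi=S(G/n)\ge\ln(n\alpha)\ge\ln(c_*\lambda)$.

For the classical statement, let the input $j$ be uniform on $\{1,\dots,n\}$. Let $X-j$ be independent of $j$ and take the values $-1,0,1$ with probabilities $\epsilon,1-2\epsilon,\epsilon$, where $\epsilon=0.004$. This noise has entropy $H_\epsilon<0.05215$, and $I(X,\Phi)\ge\ln n-H_\epsilon$.

Neighbouring vectors $\sqrt{p(\cdot|j)}$ form the angle

$$\vartheta=\arccos\Big(2\sqrt{\epsilon(1-2\epsilon)}\Big)<1.4445.$$

The arcs joining them have nonnegative entries, so they define a classical model with $L=2(n-1)\vartheta$. Choosing $n=\lfloor\lambda/2\vartheta\rfloor+1$ gives $L\le\lambda$ and

$$e^{I(X,\Phi)}\ge\frac{e^{-H_\epsilon}}{2\vartheta}\,\lambda>0.3285\,\lambda.\qquad\square$$
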